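\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ric}{\mathcal{R}}

\title{Minimax Linear Quadratic Control with a Wasserstein Penalty:\\ A Proof by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Yang solved the linear-quadratic control problem in which an adversary chooses the disturbance distribution and pays for its squared Wasserstein distance from an empirical distribution. We give a short, self-contained proof of their finite-horizon theorem under the same lower bound on the penalty parameter. One algebraic identity, averaged over a coupling, yields the Riccati recursion, the unique optimal policy and a worst-case distribution together. Neither Kantorovich duality nor a minimax dynamic programming principle is used. We also reprove their infinite-horizon theorems by elementary means, under their stationarity, semidefiniteness, stabilizability and observability assumptions. For average cost optimality, the bound on the penalty parameter must remain strict at the steady state, as their formulas presuppose.
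\end{abstract}

\section{Introduction}

A stochastic controller is usually designed from finitely many disturbance samples, and it may perform poorly when those samples misrepresent the true distribution. One remedy is to let an adversary choose the distribution, at a price that grows with the distance from the data. For linear dynamics, quadratic cost and a squared Wasserstein price, Kim and Yang~\cite{KY} solved this game in closed form when the price is high enough. The purpose of this paper is to give a simpler proof of their result.

The problem belongs to \emph{distributionally robust control}, where ambiguity has been described by relative entropy~\cite{PJD}, by moments~\cite{VP} and by the Wasserstein metric~\cite{Yang,TIKK}. The penalized linear-quadratic problem was studied with discounting in~\cite{Yang} and with centered data in~\cite{KY0}. The general finite-horizon solution is~\cite[Theorem~1]{KY}, on which the rest of that paper is built. Its proof starts from a minimax Bellman equation and applies Kantorovich duality~\cite{GK}. It then maximizes over the disturbance for each input, minimizes over the input, and substitutes both optimizers back. The later derivations known to us~\cite{ZZW,WJ} follow this route. A partially observed variant is treated in~\cite{HY}, with the Gelbrich bound in place of the Wasserstein distance.

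We avoid the nested optimization by expanding the one-stage cost around a point given by one linear equation. The terms linear in the players' deviations cancel, and a single square remains to be completed. The resulting identity bounds the cost from above when the controller plays its candidate policy, and from below when the adversary does. The common bound is exactly one step of the Riccati recursion. The whole proof is in Appendices~\ref{app:lem} and~\ref{app:fin}, and it uses nothing about the Wasserstein distance beyond its definition.

We then recover the infinite-horizon theorems of~\cite{KY} under the assumptions of Section~\ref{sec:inf}. These make explicit one invertibility condition that is implicit in~\cite{KY}. Average cost optimality follows from the finite-horizon argument with a different terminal cost, and a growth condition that~\cite{KY} places on the adversary is not needed. Theorems~\ref{thm:fin}--\ref{thm:avg} are numbered like their counterparts in the arXiv version of~\cite{KY}. We do not revisit the results there on ambiguity sets and out-of-sample performance.

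The tools are familiar. Completion of squares is classical in linear-quadratic games~\cite{BB}, and our proof of Riccati convergence is the textbook monotonicity argument~\cite{Bert}. What we add is the direct verification of the Wasserstein game. Section~\ref{sec:rel} traces its ingredients and compares it with the earlier proofs.

\section{Problem Formulation}

We write $\mathbb{S}^n_+$ for the symmetric positive semidefinite $n\times n$ matrices, and $\|x\|_X^2:=x^\top Xx$. A square matrix is \emph{stable} if its spectral radius is less than one. The Borel probability measures on $\R^k$ with finite second moment form the set $\mathcal{P}_2$.

\subsection{Ambiguity in Stochastic Systems}

The state $x_t\in\R^n$ is driven by an input $u_t\in\R^m$ and a disturbance $w_t\in\R^k$ through
\[
x_{t+1}=Ax_t+Bu_t+\Xi w_t .
\]
The designer knows only the empirical distribution $\nu_t:=\frac1N\sum_{i=1}^N\delta_{\hat w_t^{(i)}}$ of $N$ samples of $w_t$. Its first two moments are $\bar w_t:=\E_{\nu_t}[w]$ and $\Sigma_t:=\E_{\nu_t}[ww^\top]$. We equip $\mathcal{P}_2$ with the Wasserstein metric, defined by
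\[
W_2(\mu,\nu)^2:=\inf\E\|w-\hat w\|^2 .
\]
The infimum is over all \emph{couplings}, that is, random pairs $(w,\hat w)$ with $w\sim\mu$ and $\hat w\sim\nu$.

\subsection{Minimax Control with Wasserstein Penalty}

A control policy $\pi\in\Pi$ is a sequence of Borel maps $\pi_t:\R^n\to\R^m$, and $u_t=\pi_t(x_t)$. An adversary's policy $\gamma\in\Gamma$ is a sequence of Borel maps $\gamma_t:\R^n\to\mathcal{P}_2$, and $w_t$ is drawn from $\mu_t=\gamma_t(x_t)$. Distributions outside $\mathcal{P}_2$ are omitted because their penalty is infinite. Given $Q,Q_f\in\mathbb{S}^n_+$, $R\succ0$ and $\lambda>0$, the cost-to-go is
\begin{equation}\label{cost}
C_t^{\pi,\gamma}(x):=\E^{\pi,\gamma}\bigg[\sum_{s=t}^{T-1}\big(\|x_s\|_Q^2+\|u_s\|_R^2-\lambda W_2(\mu_s,\nu_s)^2\big)+\|x_T\|_{Q_f}^2\ \bigg|\ x_t=x\bigg].
\end{equation}
The problem and its value functions are
\begin{equation}\label{opt}
\min_{\pi\in\Pi}\max_{\gamma\in\Gamma}\frac1T\,C_0^{\pi,\gamma}(x),
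\qquad
V_t(x):=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}C_t^{\pi,\gamma}(x).
\end{equation}

The expectation in \eqref{cost} is taken one stage at a time. That is, with
\[
(\T_t^{u,\mu}v)(x):=\|x\|_Q^2+\|u\|_R^2-\lambda W_2(\mu,\nu_t)^2+\int v(Ax+Bu+\Xi w)\,\mathrm{d}\mu(w),
\]
we have $C_T^{\pi,\gamma}(x)=\|x\|_{Q_f}^2$ and
\begin{equation}\label{tower}
C_t^{\pi,\gamma}(x)=\big(\T_t^{\pi_t(x),\gamma_t(x)}C_{t+1}^{\pi,\gamma}\big)(x).
\end{equation}
By the Fubini--Tonelli theorem, this agrees with the expectation of the total cost whenever that exists in $[-\infty,\infty]$.\footnote{An arbitrary policy pair may lead to $\infty-\infty$. We show that \eqref{tower} is well defined as soon as one player uses the policy constructed below. The values assigned to other pairs do not affect our results.}

\section{Minimax Linear Quadratic Control with Wasserstein Penalty}

\subsection{Finite-Horizon Case}

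Put $\Phi:=BR^{-1}B^\top-\Xi\Xi^\top/\lambda$, which may be indefinite. The Riccati recursion of~\cite{KY} starts from $(P_T,r_T,z_T)=(Q_f,0,0)$. With $H_t:=(I+P_{t+1}\Phi)^{-1}$, it reads
\begin{equation}\label{ric}
\begin{split}
P_t&=Q+A^\top H_tP_{t+1}A,\\
r_t&=A^\top H_t(P_{t+1}\Xi\bar w_t+r_{t+1}),\\
z_t&=z_{t+1}+\mathrm{tr}\big[(I-\Xi^\top P_{t+1}\Xi/\lambda)^{-1}\Xi^\top P_{t+1}\Xi\Sigma_t\big]\\
&\quad+\bar w_t^\top\Xi^\top\big[H_t-(I-P_{t+1}\Xi\Xi^\top/\lambda)^{-1}\big]P_{t+1}\Xi\bar w_t
+(2\Xi\bar w_t-\Phi r_{t+1})^\top H_tr_{t+1}.
\end{split}
\end{equation}
The candidate value function is $v_t(x):=x^\top P_tx+2r_t^\top x+z_t$. The candidate control policy is $\pi_t^\star(x):=K_tx+L_t$, where
\begin{equation}\label{pi}
K_t:=-R^{-1}B^\top H_tP_{t+1}A,\qquad
L_t:=-R^{-1}B^\top H_t(P_{t+1}\Xi\bar w_t+r_{t+1}).
\end{equation}
The candidate adversary moves each sample $\hat w$ to
\begin{equation}\label{wstar}
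w_t^\star(x,\hat w):=(\lambda I-\Xi^\top P_{t+1}\Xi)^{-1}\big(\Xi^\top P_{t+1}(Ax+B\pi_t^\star(x))+\Xi^\top r_{t+1}+\lambda\hat w\big).
\end{equation}
Thus $\gamma_t^\star(x)$ is defined as the distribution of $w_t^\star(x,\hat w)$ for $\hat w\sim\nu_t$. The following lemma says that the candidates form a saddle point of a single stage.

\begin{lemma}\label{lem:stage}
Let $P_{t+1}\in\mathbb{S}^n_+$ satisfy $\lambda I\succ\Xi^\top P_{t+1}\Xi$, and let $r_{t+1}$ and $z_{t+1}$ be arbitrary. Then the inverses in \eqref{ric}--\eqref{wstar} exist and $P_t\in\mathbb{S}^n_+$. For all $x\in\R^n$, $u\in\R^m$ and $\mu\in\mathcal{P}_2$,
\begin{equation}\label{stage}
\big(\T_t^{\pi_t^\star(x),\mu}v_{t+1}\big)(x)\ \le\ v_t(x)\ \le\ \big(\T_t^{u,\gamma_t^\star(x)}v_{t+1}\big)(x)-\|u-\pi_t^\star(x)\|_R^2 .
\end{equation}
\end{lemma}

To apply the lemma at every stage, we use the penalty condition of~\cite{KY}.

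\begin{assumption}\label{ass:pen}
$\lambda I\succ\Xi^\top P_t\Xi$ for $t=T,T-1,\dots,1$.
\end{assumption}

\begin{theorem}[Optimal policy and worst-case distribution]\label{thm:fin}
Under Assumption~\ref{ass:pen}, the recursion \eqref{ric} is well defined and
\[
V_t(x)=x^\top P_tx+2r_t^\top x+z_t,\qquad t=0,\dots,T .
\]
The pair $(\pi^\star,\gamma^\star)$ is a saddle point, and hence solves \eqref{opt}:
\[
C_t^{\pi^\star,\gamma}\le V_t\le C_t^{\pi,\gamma^\star}\qquad\text{for all }\pi\in\Pi,\ \gamma\in\Gamma .
\]
Moreover, $\pi^\star$ is the only control policy that attains $V_t(x)$ for all $t$ and $x$. A policy that attains $V_t(x)$ for one pair $(t,x)$ agrees with $\pi^\star$ almost surely along its trajectory from $(t,x)$ against $\gamma^\star$.
\end{theorem}

This contains Theorem~1 and Corollary~1 of~\cite{KY}. The proof does not use the finite support of $\nu_t$, so Lemma~\ref{lem:stage} and Theorem~\ref{thm:fin} hold for any nominal distributions $\nu_t\in\mathcal{P}_2$.

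\subsection{Infinite-Horizon Case}\label{sec:inf}

We now let $T\to\infty$ under three further assumptions from~\cite{KY}.

\begin{assumption}\label{ass:st}
All stages share one empirical distribution $\nu$, with moments $\bar w$ and $\Sigma$.
\end{assumption}

\begin{assumption}\label{ass:phi}
The matrix $\Phi$ is positive semidefinite and the pair $(A,\Phi^{1/2})$ is stabilizable.
\end{assumption}

\begin{assumption}\label{ass:ob}
The pair $(A,Q^{1/2})$ is observable.
\end{assumption}

\subsubsection{Algebraic Riccati Equation}

When $\Phi\succeq0$, the matrix $I+X\Phi$ is invertible for every $X\in\mathbb{S}^n_+$. The recursions for $P_t$ and $r_t$ then make sense without Assumption~\ref{ass:pen}. The algebraic Riccati equation is
\begin{equation}\label{are}
P=\Ric(P),\qquad \Ric(X):=Q+A^\top(I+X\Phi)^{-1}XA .
\end{equation}
Following~\cite{PLS}, Kim and Yang express its solution through the stable generalized eigenvectors of
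\[
F:=\begin{bmatrix}A&0\\-Q&I\end{bmatrix},\qquad G:=\begin{bmatrix}I&\Phi\\0&A^\top\end{bmatrix}.
\]
We construct the solution first and read off that expression afterwards. Observability enters only through a standard Lyapunov argument.

\begin{lemma}\label{lem:lyap}
Let Assumption~\ref{ass:ob} hold, and let $\tilde A=A+\tilde B\Theta$ for some matrices $\tilde B$ and $\Theta$. If $P\in\mathbb{S}^n_+$ satisfies $P\succeq Q+\Theta^\top\Theta+\tilde A^\top P\tilde A$, then $P\succ0$ and $\tilde A$ is stable.
\end{lemma}

\begin{theorem}\label{thm:are}
Under Assumptions~\ref{ass:st}--\ref{ass:ob}, the following hold.
\begin{enumerate}[(a)]
\item Equation \eqref{are} has exactly one solution $P_{ss}$ in $\mathbb{S}^n_+$. It is positive definite, and $\bar A:=(I+\Phi P_{ss})^{-1}A$ is stable.
\item For every $Q_f\in\mathbb{S}^n_+$ and fixed $t$, as $T\to\infty$,
\[
P_t\to P_{ss},\qquad r_t\to r_{ss}:=(I-\bar A^\top)^{-1}\bar A^\top P_{ss}\Xi\bar w .
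\]
\item There is a $2n\times n$ matrix $U=\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$ of rank $n$ such that $FU=GU\Lambda$ with $\Lambda$ stable. For every such $U$, real or complex, $U_1$ is invertible and $P_{ss}=U_2U_1^{-1}$.
\end{enumerate}
\end{theorem}

\subsubsection{Average Cost Optimality}

Substitute $(P_{ss},r_{ss})$ for $(P_{t+1},r_{t+1})$ in \eqref{ric}--\eqref{wstar}. Denote the resulting stationary policies by $\pi_{ss}^\star(x)=K_{ss}x+L_{ss}$ and $\gamma_{ss}^\star$, and the resulting increment $z_t-z_{t+1}$ by $\rho$. Both $\gamma_{ss}^\star$ and $\rho$ involve the inverse of $\lambda I-\Xi^\top P_{ss}\Xi$, so we use the following steady-state form of Assumption~\ref{ass:pen}.

\begin{assumption}\label{ass:ss}
$\lambda I\succ\Xi^\top P_{ss}\Xi$.
\end{assumption}

If Assumption~\ref{ass:pen} holds for every horizon, as in~\cite{KY}, then $\lambda I\succeq\Xi^\top P_{ss}\Xi$ by Theorem~\ref{thm:are}. Assumption~\ref{ass:ss} then says exactly that the inverse exists. It therefore holds whenever the objects in~\cite[Theorem~3]{KY} are defined.\footnote{It does not follow from Assumptions~\ref{ass:pen}--\ref{ass:ob}. Take $A=B=\Xi=\lambda=1$, $Q=R=1/2$ and $Q_f=0$. Then $\Phi=1$, and $\Ric(X)=\frac12+\frac{X}{1+X}$ maps $[0,1)$ into itself, while $P_{ss}=1$. The strict inequality is also assumed in~\cite{WJ}.}

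Let $h(x):=x^\top P_{ss}x+2r_{ss}^\top x$. The average cost $J_x(\pi,\gamma)$ is $\limsup_{T\to\infty}C_0^{\pi,\gamma}(x)/T$, with the terminal cost in \eqref{cost} replaced by $0$. The extended average cost $\tilde J_x(\pi,\gamma)$ is defined in the same way with terminal cost $h(x_T)$.

\begin{theorem}\label{thm:avg}
Under Assumptions~\ref{ass:st}--\ref{ass:ss}, the following hold for every $x\in\R^n$.
\begin{enumerate}[(a)]
\item $\tilde J_x(\pi_{ss}^\star,\gamma)\le\rho\le\tilde J_x(\pi,\gamma_{ss}^\star)$ for all $\pi\in\Pi$ and $\gamma\in\Gamma$.
\item $J_x(\pi_{ss}^\star,\gamma)\le\rho\le J_x(\pi,\gamma_{ss}^\star)$ for all $\gamma\in\Gamma$ and all $\pi\in\Pi$ such that
\begin{equation}\label{growth}
\limsup_{T\to\infty}\frac1T\,\E^{\pi,\gamma_{ss}^\star}[h(x_T)\mid x_0=x]=0 .
\end{equation}
The policy $\pi_{ss}^\star$ satisfies \eqref{growth}.
\end{enumerate}
Hence $(\pi_{ss}^\star,\gamma_{ss}^\star)$ solves the minimax problem for $\tilde J_x$ on $\Pi\times\Gamma$, with value $\rho$. It does the same for $J_x$ on any $\bar\Pi\times\bar\Gamma\subset\Pi\times\Gamma$ that contains it and whose control policies satisfy \eqref{growth}.
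\end{theorem}

In~\cite[Theorem~3(c)]{KY}, a condition like \eqref{growth} is imposed on $\bar\Gamma$ as well. We do not need it because $h$ is bounded below.

\subsubsection{Closed-Loop Stability}

The same two lemmas give the stability of the closed loop.

\begin{cor}\label{cor:stab}
Under Assumptions~\ref{ass:st}--\ref{ass:ss}, the matrix $A+BK_{ss}$ is stable. When both players use their stationary policies, $\E[x_t]\to(I+\Phi P_{ss}-A)^{-1}(\Xi\bar w-\Phi r_{ss})$.
\end{cor}

\section{Relations to $H_\infty$-Optimal Control and Earlier Proofs}\label{sec:rel}

The proof rests on identity \eqref{key} below. For $\nu_t=\delta_0$, this is the usual expansion about the saddle point of the soft-constrained game in $H_\infty$-control~\cite{BB}. For general $\nu_t$, the centered sample shifts the center of the adversary's square and adds terms that neither player can influence. The shift has mean zero, so its interaction with the input vanishes in expectation. This explains the observation in~\cite{KY} that $P_t$ and $K_t$ are those of the $H_\infty$-problem.

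Several ingredients appear in earlier work. Our vector $g$ arises in~\cite{KY} from the first-order conditions, and in~\cite{WJ} as a mean adjoint. Rewriting a Wasserstein penalty as a supremum over couplings is a step in duality proofs such as~\cite{ZYG}. Means and fluctuations are separated in~\cite{HY}. The block elimination behind Theorem~\ref{thm:are}(c) is standard, and a version of it is used in~\cite{WJ}.

The simplification comes from starting at $g$ and verifying the saddle point directly. This removes three steps from the proof of~\cite[Theorem~1]{KY}.
\begin{enumerate}[(i)]
\item \emph{The minimax Bellman equation.} We only evaluate fixed policy pairs, through \eqref{tower}.
\item \emph{Strong duality.} The upper bound holds for every coupling, and the lower bound needs just one. We never have to show that a coupling is optimal.
\item \emph{The nested optimization.} We do not differentiate through optimizers or compute a reduced Hessian. The constant $z_t$ needs a separate back-substitution in~\cite{KY}, part of which is omitted there. Here it comes with $P_t$ and $r_t$ from \eqref{value} and \eqref{noise}.
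\end{enumerate}

\section{Conclusions}

Under the penalty condition of Kim and Yang, their finite-horizon theorem follows from one completed square and a backward induction. Under Assumptions~\ref{ass:st}--\ref{ass:ss}, the same one-stage inequality and a classical monotonicity argument give average cost optimality and closed-loop stability.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:lem}

\begin{proof}
Write $P,r,z,v$ for $P_{t+1},r_{t+1},z_{t+1},v_{t+1}$, and drop the index of $H_t,\nu_t,\bar w_t,\Sigma_t$. Let
\[
M:=\lambda I-\Xi^\top P\Xi\succ0,\qquad D:=\lambda M^{-1},\qquad S:=\lambda(D-I).
\]
Recall that $XY$ and $YX$ have the same nonzero eigenvalues. Hence
\[
I+P^{1/2}\Phi P^{1/2}\succeq I-P^{1/2}\Xi\Xi^\top P^{1/2}/\lambda\succ0,
\]
and so $I+P\Phi$ and $I-P\Xi\Xi^\top/\lambda$ are invertible. Also $HP=P^{1/2}(I+P^{1/2}\Phi P^{1/2})^{-1}P^{1/2}$ lies in $\mathbb{S}^n_+$, and therefore so does $P_t$.

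\medskip\noindent\emph{The identity.}
Fix $x$ and put
\[
p:=Ax+\Xi\bar w,\qquad g:=H(Pp+r),\qquad y:=p-\Phi g,
\]
so that $g=Py+r$. Let $u^\circ:=-R^{-1}B^\top g=\pi_t^\star(x)$ and $w^\circ:=\bar w+\Xi^\top g/\lambda$. Then $y=Ax+Bu^\circ+\Xi w^\circ$. Write an arbitrary triple $(u,w,\hat w)$ as $(u^\circ+a,\ w^\circ+d,\ \bar w+e)$ and expand:
\begin{align*}
\|u\|_R^2&=g^\top BR^{-1}B^\top g-2g^\top Ba+\|a\|_R^2,\\
v(Ax+Bu+\Xi w)&=v(y)+2g^\top(Ba+\Xi d)+\|Ba+\Xi d\|_P^2,\\
-\lambda\|w-\hat w\|^2&=-g^\top\Xi\Xi^\top g/\lambda-2g^\top\Xi(d-e)-\lambda\|d-e\|^2 .
\end{align*}
In the sum, the terms $g^\top Ba$ and $g^\top\Xi d$ cancel. Completing the square in $d$ gives $\|\Xi d\|_P^2-\lambda\|d-e\|^2=e^\top Se-\|d-De\|_M^2$. Thus
\begin{equation}\label{key}
\begin{split}
&\|u\|_R^2+v(Ax+Bu+\Xi w)-\lambda\|w-\hat w\|^2\\
&\qquad=\kappa(e)+\|a\|_{R+B^\top PB}^2+2a^\top B^\top P\Xi d-\|d-De\|_M^2,
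\end{split}
\end{equation}
where $\kappa(e):=v(y)+g^\top\Phi g+2g^\top\Xi e+e^\top Se$.

\medskip\noindent\emph{The two inequalities.}
Let $\hat w\sim\nu$, so that $\E e=0$, and put $c:=\|x\|_Q^2+\E\kappa(e)$.

First take $u=u^\circ$ and any coupling $(w,\hat w)$ of $\mu$ and $\nu$. Since $a=0$, the left side of \eqref{key} has expectation at most $\E\kappa(e)$. Taking the supremum over couplings gives $(\T_t^{u^\circ,\mu}v)(x)\le c$.

Next take any $u$, and let $w=w^\circ+De$. Then
\[
Mw=\lambda\hat w+\Xi^\top(g-P\Xi w^\circ)=\lambda\hat w+\Xi^\top\big(P(Ax+Bu^\circ)+r\big).
\]
So $w=w_t^\star(x,\hat w)$, and $(w,\hat w)$ is a coupling of $\gamma_t^\star(x)$ and $\nu$. Since $d=De$ has mean zero, the last two terms of \eqref{key} have expectation zero. Using $W_2(\gamma_t^\star(x),\nu)^2\le\E\|w-\hat w\|^2$, we obtain $(\T_t^{u,\gamma_t^\star(x)}v)(x)\ge c+\|a\|_R^2$.

\medskip\noindent\emph{The value.}
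It remains to check that $c=v_t(x)$. The relations $g=Py+r$ and $y+\Phi g=p$ give $v(y)=z+y^\top(g+r)$ and $y=H^\top(p-\Phi r)$. Therefore
\begin{equation}\label{value}
v(y)+g^\top\Phi g=z+p^\top g+y^\top r=z+p^\top HPp+(2p-\Phi r)^\top Hr .
\end{equation}
The rest of $\E\kappa(e)$ is
\begin{equation}\label{noise}
\E[e^\top Se]=\mathrm{tr}[S\Sigma]-\bar w^\top S\bar w,
\end{equation}
where $S=(I-\Xi^\top P\Xi/\lambda)^{-1}\Xi^\top P\Xi=\Xi^\top(I-P\Xi\Xi^\top/\lambda)^{-1}P\Xi$. Insert $p=Ax+\Xi\bar w$ in \eqref{value}, and add \eqref{noise} and $\|x\|_Q^2$. The quadratic, linear and constant terms in $x$ are $x^\top P_tx$, $2r_t^\top x$ and $z_t$, exactly as written in \eqref{ric}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fin}}\label{app:fin}

\begin{proof}
Lemma~\ref{lem:stage}, applied for $t=T-1,\dots,0$, shows that \eqref{ric} is well defined. Fix $\pi\in\Pi$ and $\gamma\in\Gamma$, and let
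\[
\Delta_t(x):=\E^{\pi,\gamma^\star}\bigg[\sum_{s=t}^{T-1}\|\pi_s(x_s)-\pi_s^\star(x_s)\|_R^2\ \bigg|\ x_t=x\bigg]\ge0 .
\]
We claim that
\begin{equation}\label{sandwich}
C_t^{\pi^\star,\gamma}\le v_t
\qquad\text{and}\qquad
C_t^{\pi,\gamma^\star}\ge v_t+\Delta_t .
\end{equation}
Both hold at $t=T$. Suppose that they hold at $t+1$. Each cost-to-go is then bounded on one side by the quadratic $v_{t+1}$, so the integrals in \eqref{tower} exist as extended real numbers. By \eqref{tower} and \eqref{stage},
\begin{align*}
C_t^{\pi^\star,\gamma}(x)&\le\big(\T_t^{\pi_t^\star(x),\gamma_t(x)}v_{t+1}\big)(x)\le v_t(x),\\
C_t^{\pi,\gamma^\star}(x)&\ge\big(\T_t^{\pi_t(x),\gamma_t^\star(x)}v_{t+1}\big)(x)+\E^{\pi,\gamma^\star}[\Delta_{t+1}(x_{t+1})\mid x_t=x]\ge v_t(x)+\Delta_t(x).
\end{align*}
This proves \eqref{sandwich}. Consequently
\[
V_t\le\sup_\gamma C_t^{\pi^\star,\gamma}\le v_t\le\inf_\pi C_t^{\pi,\gamma^\star}\le V_t,
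\]
so $V_t=v_t$ and $(\pi^\star,\gamma^\star)$ is a saddle point. If $\pi$ attains $V_t(x)$, then $C_t^{\pi,\gamma^\star}(x)\le v_t(x)$, which forces $\Delta_t(x)=0$. As $R\succ0$, the policy $\pi$ agrees with $\pi^\star$ almost surely along the trajectory. In particular $\pi_t(x)=\pi_t^\star(x)$, which gives uniqueness.
\end{proof}

The induction allows arbitrary $r_T$ and $z_T$. The first inequality in \eqref{sandwich} requires only that the terminal cost be at most $v_T$. We use both facts in Appendix~\ref{app:avg}.

\subsection{Proof of Lemma~\ref{lem:lyap}}

\begin{proof}
Iterating the hypothesis $n$ times gives
\[
P-(\tilde A^n)^\top P\tilde A^n\succeq\sum_{j=0}^{n-1}(\tilde A^j)^\top(Q+\Theta^\top\Theta)\tilde A^j .
\]
Let $x$ lie in the kernel of the sum. Then $\Theta\tilde A^jx=0$ and $Q^{1/2}\tilde A^jx=0$ for $j<n$. The first equalities give $\tilde A^jx=A^jx$, and the second then give $x=0$ by observability. Hence $P\succ(\tilde A^n)^\top P\tilde A^n\succeq0$. So $\tilde A^n$ is a strict contraction in the norm $\|\cdot\|_P$, and $\tilde A$ is stable.
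\end{proof}

\subsection{Proof of Theorem~\ref{thm:are}}

\begin{proof}
\emph{(a) and (b).} Let $\Psi:=\Phi^{1/2}$. For $X\in\mathbb{S}^n_+$ and $x\in\R^n$, put $y:=(I+\Phi X)^{-1}Ax$. If $\xi=-\Psi Xy+a$, then $Ax+\Psi\xi=y+\Psi a$. The cross terms cancel on expanding, and we get
\[
\|x\|_Q^2+\|\xi\|^2+\|Ax+\Psi\xi\|_X^2=x^\top\Ric(X)x+\|a\|^2+\|\Psi a\|_X^2 .
\]
Thus $x^\top\Ric(X)x$ is the minimum of the left side over $\xi$. It follows that the continuous map $\Ric:\mathbb{S}^n_+\to\mathbb{S}^n_+$ preserves order. Moreover, for every $\Theta\in\R^{n\times n}$,
\[
\Ric(X)\preceq\mathcal{L}_\Theta(X):=Q+\Theta^\top\Theta+(A+\Psi\Theta)^\top X(A+\Psi\Theta),
\]
with equality for $\Theta=-\Psi X(I+\Phi X)^{-1}A$. By induction, $\Ric^j(X)\preceq\mathcal{L}_\Theta^j(X)$ for all $j$.

Choose $\Theta$ so that $A+\Psi\Theta$ is stable. Then $\mathcal{L}_\Theta^j(0)$ is bounded, so the nondecreasing sequence $\Ric^j(0)$ converges to a solution $P\in\mathbb{S}^n_+$ of \eqref{are}.

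Now let $\bar A:=(I+\Phi P)^{-1}A$ and take instead $\Theta:=-\Psi P\bar A$. Then $A+\Psi\Theta=\bar A$ and $P=\mathcal{L}_\Theta(P)$. By Lemma~\ref{lem:lyap}, $P\succ0$ and $\bar A$ is stable. For every $X\in\mathbb{S}^n_+$,
\[
\Ric^j(0)\preceq\Ric^j(X)\preceq\mathcal{L}_\Theta^j(X)=P+(\bar A^j)^\top(X-P)\bar A^j,
\]
and both ends tend to $P$. Hence $P_t=\Ric^{T-t}(Q_f)\to P$, and $P_{ss}:=P$ is the only fixed point of $\Ric$ in $\mathbb{S}^n_+$.

The vector $r_{ss}$ satisfies $r_{ss}=\bar A^\top(P\Xi\bar w+r_{ss})$. By \eqref{ric}, the errors $\epsilon_j:=r_{T-j}-r_{ss}$, which do not depend on $T$, therefore obey $\epsilon_{j+1}=(\bar A^\top+o(1))\epsilon_j+o(1)$. Choose a norm $|\cdot|$ in which $\bar A^\top$ is a strict contraction. Then $|\epsilon_{j+1}|\le q|\epsilon_j|+o(1)$ for some $q<1$ and all large $j$, so $\epsilon_j\to0$.

\medskip\noindent\emph{(c).} By \eqref{are}, $\bar A^\top PA=A^\top P\bar A=P-Q$. Hence $U=\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]$ and $\Lambda=\bar A$ satisfy $FU=GU\Lambda$. In general, that equation reads
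\[
AU_1=(U_1+\Phi U_2)\Lambda,\qquad U_2-QU_1=A^\top U_2\Lambda .
\]
Subtract $\bar A^\top P$ times the first equation from the second, and use $A^\top=\bar A^\top(I+P\Phi)$. For $Z:=U_2-PU_1$, the result is $Z=\bar A^\top Z\Lambda$. If $\Lambda$ is stable, then $Z=(\bar A^\top)^jZ\Lambda^j\to0$. Thus $U=\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]U_1$, and $U_1$ is invertible when $U$ has rank $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

\begin{proof}
\emph{(a).} The pair $(P_{ss},r_{ss})$ is fixed by \eqref{ric}. Starting from $v_T=h$, the recursion therefore gives $v_t=h+(T-t)\rho$ and the policies $\pi_{ss}^\star,\gamma_{ss}^\star$ at every stage. Lemma~\ref{lem:stage} applies throughout by Assumption~\ref{ass:ss}. With terminal cost $h$, \eqref{sandwich} yields
\begin{equation}\label{horizon}
C_0^{\pi_{ss}^\star,\gamma}(x)\le h(x)+T\rho\le C_0^{\pi,\gamma_{ss}^\star}(x).
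\end{equation}
Divide by $T$ and let $T\to\infty$.

\medskip\noindent\emph{(b).} Since $P_{ss}\succ0$, the function $h$ has a finite minimum. The terminal cost $0$ is at most $v_T:=h-\min h$. The first inequality in \eqref{sandwich} then bounds the $T$-stage cost of $(\pi_{ss}^\star,\gamma)$ by $h(x)-\min h+T\rho$. Hence $J_x(\pi_{ss}^\star,\gamma)\le\rho$.

Under $(\pi,\gamma_{ss}^\star)$ each $x_t$ takes finitely many values, so we may subtract $\E[h(x_T)]$ from the second inequality in \eqref{horizon}. The $T$-stage cost with terminal cost $0$ is thus at least $h(x)+T\rho-\E[h(x_T)]$. By \eqref{growth}, $J_x(\pi,\gamma_{ss}^\star)\ge\rho$.

Finally, suppose that both players use their stationary policies. In the notation of Appendix~\ref{app:lem}, the next state is $y+\Xi De$ with $y=H^\top(p-\Phi r)$. That is,
\begin{equation}\label{closed}
x_{t+1}=\bar Ax_t+(I+\Phi P_{ss})^{-1}(\Xi\bar w-\Phi r_{ss})+\Xi D(\hat w_t-\bar w),\qquad \hat w_t\sim\nu .
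\end{equation}
The matrix $\bar A$ is stable and the forcing term is bounded. So $x_t$ is uniformly bounded, and $\pi_{ss}^\star$ satisfies \eqref{growth}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stab}}

\begin{proof}
Neither $P_{ss}$ nor $K_{ss}$ depends on $\nu$. The first inequality in \eqref{stage}, with $\mu=\nu=\delta_0$ and $v_{t+1}(x)=\|x\|_{P_{ss}}^2$, gives
\[
Q+K_{ss}^\top RK_{ss}+(A+BK_{ss})^\top P_{ss}(A+BK_{ss})\preceq P_{ss}.
\]
Lemma~\ref{lem:lyap}, with $\tilde B=BR^{-1/2}$ and $\Theta=R^{1/2}K_{ss}$, shows that $A+BK_{ss}$ is stable. For the limit of $\E[x_t]$, take expectations in \eqref{closed} and use $(I+\Phi P_{ss})(I-\bar A)=I+\Phi P_{ss}-A$.
\end{proof}

\end{document}
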